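# Wafer-Scale AllReduce: Asymptotically Tight Bounds for Grids and for Low-Depth Schedules on a Row

Claude

*Autonomous unpublished manuscript*

## Abstract

Luczynski et al. designed Reduce and AllReduce algorithms for the Cerebras Wafer-Scale Engine (WSE) and proved lower bounds for Reduce. We study how far their AllReduce can be improved. We use a synchronous cycle-level model with a fixed ramp latency, a commutative operation, and no coding across vector entries. The following bounds hold up to a factor $1+o(1)$ as the longer side of the grid grows.

For vectors of length $B$ on a row of $P$ processors, the optimal runtime among schedules of depth $o(P)$ is $\max(B+P,\ \frac32B+\frac34P,\ 2B)$. The middle term comes from a link bottleneck that exists during only part of the execution. Without multicast, the optimum in the same class is $\max(B+P,\ 2B+\frac12P)$. At the ramp latency of the CS-2, our multicast algorithm is also within $1.065\times$ of the best schedule of any depth.

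On an $M\times N$ grid with $M,N\ge2$, the optimum over all depths is $\max(B+M+N,\ 2B)$, with or without multicast. On a square grid with $B=M+N$, this is asymptotically $3.5\times$ below the best predicted runtime of the algorithms of Luczynski et al.

## 1 Introduction

### 1.1 Motivation

The WSE is a mesh of processing elements (PEs) in which a word crosses one link per cycle. Its side length and the vectors that fit in a PE are both measured in hundreds to thousands. Hence, neither distance nor bandwidth can be neglected. Moreover, routers can forward and copy data but cannot add it, and each PE receives only one word per cycle. We ask what these constraints imply for AllReduce.

### 1.2 Limitations of state-of-the-art

Luczynski et al. [1] analyze Reduce-then-Broadcast and ring algorithms. Each pays the sum of a bandwidth term and a distance term, and no AllReduce lower bound is given. More recent theory determines the optimal bandwidth of networks with non-computing switches [8] and the link loads on multiport tori [9]. Neither determines the runtime when the vector length is comparable to the diameter and each PE has one port.

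### 1.3 Key Insights and Contributions

Almost all additions and copies can take place between nearby PEs. We schedule this local work while the long-distance traffic is in flight. Table 1 shows the result.

| Setting | With multicast | Without multicast |
|---|---|---|
| Row, depth $o(P)$ | $\max(B+P,\ \frac32B+\frac34P,\ 2B)$ | $\max(B+P,\ 2B+\frac12P)$ |
| Grid with $M,N\ge2$, any depth | $\max(B+M+N,\ 2B)$ | $\max(B+M+N,\ 2B)$ |

*Table 1: Optimal runtimes in the model of Section 3, up to a factor $1+o(1)$.*

1. **Algorithms.** We give explicit schedules for every entry of Table 1. Their depth is proportional to the square root of the longer side, and they hold $O(1)$ words in each router.
2. **Lower Bounds.** We prove the two row bounds by counting link cycles near the center of the row during the middle of the execution (Theorem 4.6).
3. **Arbitrary Depth.** On a row with multicast, our algorithm is asymptotically optimal among all schedules for $B\le P/2$ and for $B\ge3P/2$. In between, it is asymptotically within $1.065\times$ of optimal at the CS-2's ramp latency (Theorem 4.7).
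4. **Value of Multicast.** For depth $o(P)$ on a row, the largest asymptotic gain from multicast is exactly $7/6$. On a grid with at least two rows, there is no gain in the leading term (Theorem 5.3).

### 1.4 Limitations of the Proposed Approach

Our results are asymptotic. We have not optimized the lower-order terms or run the algorithms on hardware. The model assumes a common clock and ignores the limits on colors and routing configurations. The algorithms reorder additions, so floating-point results may differ between PEs in the 2D case. For a row with $P/2<B<3P/2$ and unrestricted depth, we do not determine the exact constant.

## 2 Background

In an *AllReduce*, each PE has an input vector with $B$ *entries*. For every entry, each PE must obtain the *total*, the sum of that entry over all PEs. Addition is any associative and commutative operation.

We consider $P=MN\ge2$ PEs in $M\le N$ rows and $N$ columns. The diameter is $L=M+N-2$. Each PE is attached to a router by a *ramp* of latency $T_R$, and adjacent routers have one link in each direction. A packet, called a *wavelet*, holds one value. We write $\lambda=2T_R+1$. On the CS-2, $T_R=2$ [1].

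For $T_R=2$, the predictions of [1] for a row have the leading terms

$$T_{\text{Two-Phase+Bcast}}=3B+2P,\qquad T_{\text{Chain+Bcast}}=2B+7P,\qquad T_{\text{Ring}}=2B+14P .$$

On a square grid, X-Y Two-Phase followed by a broadcast gives $5B+2L$.

Auto-Gen has the same leading term as Two-Phase at the vector lengths we compare. A reduction tree of depth $D$ on a row of $n$ PEs uses at least $2(n-1)-D$ hops per entry: $n-1$ on the path from the far end, and one for each sender off that path. Its predicted runtime is therefore at least $2B+n-1$ whenever $B\le\lambda(n-1)$.

## 3 Performance Model

### 3.1 Schedules

The cost formula of [1] aggregates traffic over a whole execution. Our bounds depend on when a link is used, so we model the hardware described there cycle by cycle. A *schedule* is a fixed collection of events at times $t=0,1,\dots$ of three kinds:

- A **send** moves a wavelet from a PE to its router, where it is ready at time $t+T_R$.
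- A **hop** moves a ready wavelet to an adjacent router, where it is ready at time $t+1$.
- A **delivery** moves a ready wavelet from a router to its PE, which can use it at time $t+T_R+1$.

In each cycle, a PE has at most one send and one delivery, and a directed link has at most one hop. Wavelets may wait in routers. With *multicast*, routers may copy a wavelet, and we regard the copies as the same wavelet. Without multicast, each wavelet is delivered at most once.

Every wavelet and every output belongs to one entry. It is a sum of values of that entry available at the PE, namely its input and wavelets it has received. Additions take no extra time. The *runtime* $T$ is the time at which all PEs have all totals. These rules reproduce the Broadcast and Chain formulas of [1] to within one cycle.

A *dependency path* is a sequence of wavelets, each used to compute the next, together with the hops that carry them. The *depth* $D$ is the largest number of wavelets on such a path. A path with $s$ wavelets that covers distance $\ell$ takes at least $\ell+\lambda s$ cycles.

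The lower bounds allow unlimited router buffers. Throughout, $T_R\ge1$ is fixed, and hidden constants depend only on $T_R$. We assume that $N$ is large and set

$$g=\text{the least odd integer}\ge\sqrt N,\qquad \kappa=\lambda+2,\qquad G=(\kappa+1)g .$$

### 3.2 Pauses

It is convenient to stop the machine occasionally. A *pause at time $t$* takes place just before cycle $t$ and has $O(1)$ rounds. In each round, every PE and router may pass $O(1)$ values to PEs or routers within distance two, and PEs may add and copy values. In particular, a PE can read or modify a wavelet that is passing through its router.

**Lemma 3.1.** *A schedule with runtime $T$ and $p$ free pauses yields an ordinary schedule with runtime $T+O(p)$. No additional multicast is needed.*

*Proof.* In one round, each link and ramp is needed by $O(1)$ wavelets. Serving them one after another takes $O(1)$ cycles. Insert these cycles and postpone all later events equally, while the other wavelets wait in their routers. No gap between two original events decreases. ∎

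We pause at most once every $g$ cycles. Thus, pauses increase our runtimes by a factor $1+O(1/g)$.

### 3.3 Two Basic Bounds

The next lemma is standard. Part (b) is the one-way gossip bound of Harary and Schwenk [2], and part (c) is the familiar bandwidth bound [3].

**Lemma 3.2.** *Every AllReduce schedule satisfies the following.*

*(a) $T\ge B+L$.*

*(b) Let $S$ be a set of $m$ PEs with $1\le m<P$. For each entry, at least $2m$ deliveries have a sender and a receiver that are distinct and not both outside $S$.*

*(c) $T\ge 2B(1-1/P)$.*

*Proof.* (a) A corner sends $B$ wavelets that start dependency paths to the opposite corner. The last is sent no earlier than time $B-1$, and its path takes at least $L+\lambda$ cycles.

(b) Merge the PEs outside $S$ into one node. Order the deliveries between the $m+1$ nodes by time, and let each tell the receiver everything the sender knows. Consider the first delivery after which some node knows all inputs. The deliveries up to this one connect all nodes, so there are at least $m$ of them. Each of the other $m$ nodes needs a later delivery.

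(c) Apply (b) with $m=P-1$. There are at most $PT$ deliveries. ∎

## 4 1D AllReduce

In this section, $M=1$ and $N=P$. For the algorithms, we number the PEs from west to east by $x=-\lfloor P/2\rfloor,\dots,\lceil P/2\rceil-1$, and set $R=\lceil P/2\rceil$. We pad $B$ to a multiple of $g$ and number the entries from $0$.

The *stations* of entry $k$ are the two end PEs and all PEs $x\equiv k \pmod g$. Short chains collect the inputs at the stations. A long-distance pipeline, the *express*, then combines the stations.

### 4.1 Short Chains

Consider a directed path of consecutive PEs, numbered $0,1,\dots$, and a list of entries, numbered $j=0,1,\dots$. For each $j$, partition the path into *runs* of at most $g$ consecutive PEs. Assume that the partition depends only on $j\bmod g$.

To *collect* an entry is to sum each run into its last PE. To *distribute* it is to copy a value from the first PE of each run to the others.

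**Lemma 4.1.** *Using only the forward links of the path and no multicast, we can collect, or distribute, every entry $j$ within the time interval $[j,\,j+G]$.*

*Proof.* Consider a run that starts at $p$. Each of its PEs $q$, except the last, sends to $q+1$ at time

$$j+(\kappa p\bmod g)+\kappa(q-p).$$

The hop and delivery follow without waiting, and the step takes $\lambda+1<\kappa$ cycles. The send time is congruent to $j+\kappa q$ modulo $g$. Hence, two entries sent by $q$ at the same time are congruent modulo $g$. They then have the same $p$, so they are equal. Hops and deliveries are at fixed offsets from the sends and cannot collide either. ∎

When collecting, we end the runs at stations. When distributing, we start them at stations.

### 4.2 The Express

We describe the express on its own clock $\tau$, with a pause at every multiple of $g$. Let $\tau_0$ be the least multiple of $g$ that is at least $R+4G$, and let $\tau_1=\tau_0+R+G$.

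Write $k=ig+r$ with $0\le r<g$. The *hub* of $k$ is the PE $h\in\{0,\dots,g-1\}$ with $2h\equiv r\pmod g$. It is unique because $g$ is odd.

**Inbound.** Each end PE sends its partial sum of entry $k$ towards $h$. The wavelet is in router $x$ at time

$$\tau_0+ig\pm(x-r),\tag{1}$$

with the plus sign for eastbound and the minus sign for westbound travel. It therefore meets each interior station on its way during a pause, and the station adds its partial sum. Both wavelets wait in router $h$ until the pause at time $\tau_0+(i+1)g$. There, the hub forms the total, including its own partial sum if it is a station.

**Outbound.** In the same pause, the hub places two copies of the total in its router. After waiting, they leave for the two ends, passing router $x$ at time

$$\tau_0+(i+2)g\pm(x-r).\tag{2}$$

There are no link conflicts. On a given directed link, the time modulo $g$ determines $r$. This determines the hub, and hence whether the wavelet is inbound or outbound. The time then determines $i$. The sends of an end PE are distinct for the same reason.

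Since $|x|\le R$ and $G>2g+T_R+1$, equations (1) and (2) give three facts.

- **(E1)** No partial sum of entry $k$ is needed before time $k+3G$.
- **(E2)** Before time $R+G$, there are no totals, eastbound wavelets have $x<0$, and westbound wavelets have $x>0$.
- **(E3)** The total of entry $k$ reaches every router before time $\tau_1+k-T_R-1$.

### 4.3 Carousel AllReduce

We now run the chains and the express together. Write $y^+=\max(y,0)$ and define

$$K=\lceil (B-R)^+/2\rceil,\qquad H=K+G,\qquad t_1=R+G,\qquad t_2=t_1+2H .$$

**Stage 1: times $[0,t_1)$.** The express runs at full speed. We collect the entries $k<R$ along two outward paths, from PE $0$ to the east end and from PE $-1$ to the west end.

**Stage 2: times $[t_1,t_2)$.** This stage consists of $H$ *frames* of two cycles. The express clock advances only in the first cycle of each frame. We collect the entries $R+2j$ eastwards along the whole row, and the entries $R+2j+1$ westwards. Both directions follow Lemma 4.1 with frames in place of cycles.

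Chain hops use the second cycle of a frame. A PE with one chain send in a frame uses the second cycle, and a PE with two uses both. The same rule applies to deliveries.

**Listening.** After Stage 2, the express runs at full speed again. Each hub repeats each of its totals every $B$ express cycles, so (2) holds for all $i\ge0$ with entry $(ig+r)\bmod B$. Let $\tau_2=\max(\tau_1,\,t_2-H)$. During express times $[\tau_2,\tau_2+B)$, every router delivers a copy of each total that arrives over a link.

**Lemma 4.2.**
$$T_{\text{Carousel}}\le\bigl(1+O(P^{-1/2})\bigr)\max\left(B+P,\ \tfrac32B+\tfrac34P,\ 2B\right).$$

*Proof.* In Stage 1, the chains and the express use different links by (E2). In Stage 2, they use the links in different cycles. Running the chains in frames is valid because a gap of $d\ge1$ frames is at least $2d-1\ge d$ cycles. Outside pauses, only the end PEs send express wavelets. They are stations, so they send nothing while collecting.

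An entry $k<R$ is collected by time $k+G$. An entry $k\in\{R+2j,R+2j+1\}$ is collected by time $t_1+2(j+G)\le k+3G$. The express clock never runs ahead of real time, so (E1) shows that all partial sums are ready when needed.

Listening starts after all chains have finished. By (E3) and periodicity, each total arrives at router $x$ exactly once while it listens, unless $x$ is its hub and already has it.

It remains to show that two totals never arrive at $x$ in the same cycle. They would come from opposite directions, with hubs $0\le h<x<h'<g$. By (2), their arrival times are congruent to $x-2h$ and $2h'-x$ modulo $g$. Equality would give $h+h'\equiv x\pmod g$. This is impossible because $x<h+h'<x+g$.

Listening starts at real time

$$\tau_2+H=\max\bigl(2R+(B-R)^+/2,\ B\bigr)+O(g)$$

and lasts $B$ cycles. Lemma 3.1 completes the proof. ∎

A dependency path has at most $g$ chain wavelets and $O(P/g)$ express wavelets. Thus, the depth is $O(\sqrt P)$, as for Two-Phase.

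### 4.4 Unicast AllReduce

Without multicast, we keep Stages 1 and 2 and omit the repetitions and the listening. By (2), each interior station can copy its totals during pauses. The end PEs receive every total on arrival. We add two stages, with $t_3=\tau_1+2H\ge t_2$ and $t_4=t_3+2H$.

**Stage 3: times $[t_3,t_4)$.** We use $H$ frames as in Stage 2. For $j<K$, we distribute entry $2j$ eastwards and entry $2j+1$ westwards.

**Stage 4: from time $t_4$.** We distribute the remaining entries $2K+j$ along two inward paths, from the west end to PE $-1$ and from the east end to PE $0$.

The express runs at full speed outside Stages 2 and 3.

**Lemma 4.3.**
$$T_{\text{Unicast}}\le\bigl(1+O(P^{-1/2})\bigr)\max\left(B+P,\ 2B+\tfrac12P\right).$$

*Proof.* The express clock lags by at most $2H$. By (E3), all stations of entry $k$ have its total by real time $t_3+k-1$. Neither new stage needs it earlier.

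In a frame, an end PE has at most one chain send and one chain delivery. Both use the second cycle, so its ramp is free for the express in the first.

At time $t_4$, the express clock reads $\tau_1+2H\ge\tau_0+B+3G$. By (1) and (2), all inbound traffic has ended. The remaining wavelets move east at $x\ge0$ or west at $x<0$, so they avoid the links of Stage 4. In that stage, the end PEs send only chain wavelets and receive only express wavelets.

Stage 4 handles at most $\min(B,R)$ entries. It ends by time

$$t_4+\min(B,R)+G=2R+2(B-R)^++\min(B,R)+O(g).$$

Lemma 3.1 gives the claim. ∎

The depth is again $O(\sqrt P)$.

### 4.5 Lower Bound

Now number the PEs $0,\dots,L$, and fix any schedule. For each entry, choose a dependency path from the input of PE $0$ to the output of PE $L$, and one in the opposite direction. We call these $2B$ paths *couriers*.

Let $\sigma_x$ count the wavelets sent by PE $x$ on couriers, with multiplicity, and let $\sigma=\sum_x\sigma_x$. With $\delta=T+1-B-L$, we have

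$$\sigma\le 2BD\qquad\text{and}\qquad\lambda\sigma\le 2B\delta .\tag{3}$$

The first inequality is immediate. For the second, the $B$ couriers of one direction start at distinct times, all at least $0$. They finish at distinct times, all at most $T$. Their average duration is therefore at most $T-B+1=L+\delta$, while a courier with $s$ wavelets takes at least $L+\lambda s$.

The idea of the bound is as follows. Couriers can cross the center only between times $L/2$ and $T-L/2$. A central PE can send only $L/2$ of its own inputs before this interval, and after it they would arrive too late. The rest must share two links with the couriers.

**Lemma 4.4.** *Let $Z=B-L/2-2\delta$. If $Z\ge0$, then, even with multicast,*
$$\sigma\ge\min(Z,L/2)^2-\tfrac14 .$$

*Proof.* We first show that $\sigma_x\ge Z-|x-L/2|$ for $0<x<L$. By symmetry, let $x\le L/2$, and put $e=L-x$. The claim becomes $\sigma_x\ge B-e-2\delta$.

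Since $\delta>0$, we may assume $e<B$. Then $2e\le B+L\le T$, so the interval $W=[e,T-e]$ is nonempty. We count three kinds of hops that leave router $x$ during $W$.

1. Each eastbound courier has a hop $x\to x+1$ at a time in $[x,T-e]$. At most $e-x$ of these precede $W$.
2. Each westbound courier has a hop $x\to x-1$ at a time in $[e,T-x]$. At most $e-x$ of these follow $W$.
3. For each entry, take the first hop on a dependency path from the input of $x$ to the output of PE $L$. It carries a wavelet sent by $x$ and occurs by time $T-e$. At most $e$ of these precede $W$, because $x$ sends at most one wavelet per cycle.

Hops of different entries are distinct, and the first two kinds use different links. If a hop of the third kind is also a courier hop, that courier contains a wavelet sent by $x$. This happens at most $\sigma_x$ times. Router $x$ has two outgoing links, so

$$2\bigl(B-(e-x)\bigr)+(B-e)-\sigma_x\le 2(T-2e+1).$$

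Substituting $x=L-e$ and $T+1=B+L+\delta$ proves the claim.

Let $Z'=\min(Z,L/2)$. Summing the claim gives $\sigma\ge\sum_{x\in\mathbb Z}(Z'-|x-L/2|)^+$, since the terms outside $0<x<L$ vanish. For even $L$, this sum is $Z'^2+f(1-f)$, where $f$ is the fractional part of $Z'$. For odd $L$, it is $Z'^2-f^2$, where $f\le\frac12$ is the distance from $Z'$ to the nearest integer. ∎

Without multicast, handing out the totals also consumes link cycles.

**Lemma 4.5.** *Let $1\le a<L/2$ be an integer and $m=L-2a+1$. Every schedule without multicast satisfies*
$$T\ge 2B+a-1-\frac{(D+3)\,T}{m}.$$

*Proof.* Let $S=\{a,\dots,L-a\}$ and $W=[a,T-a]$. Each courier makes at least $m-1$ hops on links inside $S$ during $W$.

Each wavelet is delivered at most once. Hence, Lemma 3.2(b) gives $2mB$ distinct wavelets whose sender and receiver differ and are not both outside $S$. We discard those that

- cross one of the four directed links at the boundary of $S$ (at most $4T$);
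- are sent by a PE of $S$ before time $a$ (at most $ma$);
- are delivered to a PE of $S$ after time $T-a$ (at most $ma$);
- belong to a courier (at most $\sigma$).

Each remaining wavelet makes a further hop inside $S$ during $W$. There are fewer than $2m$ directed links inside $S$, so

$$2B(m-1)+2mB-4T-2ma-\sigma\le 2m(T-2a+1).$$

Divide by $2m$, and use $\sigma\le2BD$ and $B\le T$. ∎

### 4.6 Comparison

**Theorem 4.6.** *Consider a row with $P\to\infty$ and any $B=B(P)\ge1$. Every schedule of depth $o(P)$ satisfies*
$$T\ge(1-o(1))\max\left(B+P,\ \tfrac32B+\tfrac34P,\ 2B\right).$$
*If it uses no multicast, it satisfies*
$$T\ge(1-o(1))\max\left(B+P,\ 2B+\tfrac12P\right).$$
*Both maxima are attained up to a factor $1+O(P^{-1/2})$ with depth $O(\sqrt P)$, the second without multicast.*

*Proof.* Lemmas 4.2 and 4.3 give the upper bounds. Lemma 3.2 gives the terms $B+P$ and $2B$.

The term $\frac32B+\frac34P$ matters only for $P/2\le B\le3P/2$. In this range, (3) gives $\sigma=o(P^2)$, so Lemma 4.4 gives $Z\le o(P)$. The definition of $Z$ is equivalent to

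$$T=\tfrac32B+\tfrac34L-1-\tfrac12Z,\tag{4}$$

which proves the first bound.

For the second, apply Lemma 4.5 with $m=\sqrt{PD}+O(1)$. Then $a=P/2-o(P)$ and $(D+3)/m=o(1)$. ∎

A schedule of linear depth can save link cycles by passing couriers through many PEs, as Chain does. The ramp latency limits this saving. Let $T^\star$ be the optimal runtime with multicast and unrestricted depth.

**Theorem 4.7.** *On a row with $P\to\infty$, Carousel takes $(1+o(1))T^\star$ cycles if $B\le P/2$ or $B\ge3P/2$. If $B/P\to b\in(\frac12,\frac32)$, then*
$$\liminf\frac{T^\star}{P}\ \ge\ \frac32b+\frac34-\frac z2\ >\ b+1,$$
*where $z$ is the positive root of $\lambda z^2+bz=b(b-\frac12)$. For $T_R=2$ and every such $b$, we have $\limsup T_{\text{Carousel}}/T^\star<1.065$.*

*Proof.* The first claim follows from Lemmas 3.2 and 4.2.

For the second, take optimal schedules along a subsequence that attains the limit inferior. By (4), $Z/P$ converges to some $\zeta$, and it suffices to show $\zeta\le z$. Assume $\zeta>0$. Lemma 4.4 and (3) give

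$$\lambda\min(\zeta,\tfrac12)^2\le b\,(b-\tfrac12-\zeta).$$

If $\zeta\ge\frac12$, the left side is at least $\frac34$ and the right side is at most $b(b-1)<\frac34$. Hence $\zeta<\frac12$, and the inequality gives $\zeta\le z$. The strict bound follows from $z<b-\frac12$.

Now let $\lambda=5$. For $b\ge\frac65$, Lemma 3.2(c) bounds the ratio by $\frac34+\frac3{8b}\le\frac{17}{16}$.

For $b\le\frac65$, the ratio is at most $(1-z/(3b+\frac32))^{-1}$. The number $y=z/b$ solves $5y^2+y=1-\frac1{2b}$, so it increases with $b$. So does $b/(3b+\frac32)$. The worst case is therefore $b=\frac65$, where $z<0.31$ and the ratio is below $1.065$. ∎

Thus, for fixed $b=B/P$, an AllReduce can be asymptotically as fast as one end-to-end message exactly when $b\le\frac12$.

At $B=3P/2$, the optimum has leading term $3P$, against $6.5P$ for the best prediction in Section 2. This is a factor of $13/6$. The ratio between the two maxima of Theorem 4.6 peaks at the same point, where it equals $7/6$.

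## 5 2D AllReduce

Now let $2\le M\le N$. A second row is enough to run the local and the long-distance traffic together at full speed. We pause at every multiple of $g$ and use no multicast.

Split the columns into blocks of width $g$, where the last block has width in $[g,2g)$. Split the rows into *bands* of height $g+1$, where the last band has height in $[2,g+2]$. A block and a band intersect in a *tile*. Within a tile of width $w$ and height $h$, we use coordinates $0\le x<w$ and $0\le y<h$.

Number the entries by $k=ig+r$ with $1\le r<g$, skipping the multiples of $g$. All numbers are below

$$B'=g\lceil B/(g-1)\rceil=B+O(B/g+g).$$

In each tile, the *owner* of entry $k$ is PE $(r,0)$.

### 5.1 Sweeps Between Tiles

Suppose that each owner of $k=ig+r$ has the sum of its tile at time $(i+c)g$, for an integer constant $c$. In a band with $n$ tiles, these owners are exactly $g$ columns apart.

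At that pause, the two outermost owners launch their sums towards each other. Each wavelet reaches the next owner at the next pause. That owner keeps a copy and adds its tile sum to the wavelet. After $(n-1)g$ cycles, each owner has the sum to its west, the sum to its east, and its own. It thus has the sum of the band.

We then repeat the sweep vertically across the $n'$ bands. Consecutive owners are now $g+1$ rows apart. The step between rows $0$ and $1$ of a tile is made during the pause, and the other $g$ steps are ordinary hops.

**Lemma 5.1.** *Every owner of $k$ has its total at time $(i+c)g+L'$, where $L'=(n+n'-2)g\le L$. Outside pauses, the sweeps use no ramps, no horizontal links outside row $0$ of a band, and no links between rows $0$ and $1$ of a band. They use each other directed vertical link at most once every $g$ cycles.*

*Proof.* In the horizontal sweep, the eastbound wavelet is in grid column $X$ at time $(i+c)g+X-r$. The westbound wavelet is there at time $(i+c+n-1)g+r-X$. In both cases, the link and the time determine $(i,r)$, so there is no conflict.

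A column contains owners for at most one value of $r$. Hence, successive vertical wavelets on a link are at least $g$ cycles apart. The remaining claims follow from the construction. ∎

### 5.2 Work Within a Tile

Each row of a tile runs a chain. The skipped entry numbers leave one free ramp cycle in every $g$. By staggering the rows, we line up these gaps so that a vertical chain fits into them.

**Lemma 5.2.** *There is an integer constant $c$ for which the following can be done without conflict with the sweeps.*

*(a) Each owner of $k=ig+r$ obtains its tile sum by time $(i+c)g$.*

*(b) Let $s\ge B'+cg$ be a multiple of $g$. If each owner of $k$ has its total at time $s+ig$, then all PEs obtain all totals by time $s+B'+O(g)$.*

*Proof.* In every chain step below, the delivery occurs $T_R+2$ cycles after the send. The receiver can therefore send $\kappa$ cycles after its predecessor. Such a step has time for two hops, or for one hop in either of two consecutive cycles. Single vertical hops use this choice to avoid the sweeps.

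(a) In a row $y\ge2$, PE $(x,y)$ sends its running sum of entry $k$ at time

$$k+((-\kappa y)\bmod g)+\kappa x .$$

For $x<w-1$, the wavelet goes to the eastern neighbor.

Rows $0$ and $1$ share one chain in the order $(0,0),(0,1),(1,0),(1,1),\dots$, whose $q$-th PE sends at time $k+\kappa q$. The step from $(x,1)$ to $(x+1,0)$ passes through router $(x+1,1)$. These steps are link-disjoint and avoid the horizontal links of row $0$.

The last PE $(w-1,y)$ of each chain, where $y\ge1$, sends the chain's sum west. It travels without waiting to router $(r,y)$, whose PE takes it at the next pause. The send times are distinct, so these wavelets do not collide. This is complete by time $(i+c_1)g$, for an integer constant $c_1$.

No entry number is divisible by $g$. Hence, for $y\ge2$, PE $(x,y)$ has no row send at times congruent to $\kappa(x-y)$ modulo $g$. It also has no row delivery $T_R+1$ cycles before these times.

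For $y=h-1,\dots,3$, let PE $(r,y)$ send its running column sum to $(r,y-1)$ at time

$$(i+c_1+2\kappa)g+\kappa(r-y).$$

These sends and their deliveries fall exactly into the gaps. Since $y\le2g$, the row sums are ready. Finally, in a pause, PE $(r,1)$ and PE $(r,2)$, if it exists, pass their sums to the owner. All of this ends by time $ig+O(g)$, which defines $c$.

(b) Part (a) has finished by time $s$. In the pause at time $s+ig$, the owner copies the total to $(r,1)$ and, if it exists, $(r,2)$. For $2\le y\le h-2$, PE $(r,y)$ sends it to $(r,y+1)$ at time $s+ig+\kappa(r+y)$.

In the pause at time $s+(i+3\kappa)g$, each PE $(r,y)$ with $y\ge1$ launches a copy westwards. It is delivered to $(0,y)$ at time $s+3\kappa g+k$. These times are distinct, so the copies do not collide. Column $0$ has no vertical chain among the rows $y\ge2$, because $r\ne0$.

In a row $y\ge2$, PE $(x,y)$ with $x<w-1$ then forwards the total eastwards at time

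$$s+4\kappa g+k+(\kappa y\bmod g)+\kappa x .$$

This leaves gaps at the times congruent to $\kappa(x+y)$, which are the ones the vertical chain uses.

Rows $0$ and $1$ use the chain $(0,1),(0,0),(1,1),(1,0),\dots$, routed through row $1$. Its $q$-th PE sends at time $s+4\kappa g+k+\kappa q$. Every PE therefore has the total of entry $k$ by time $s+k+O(g)$. ∎

### 5.3 Optimality

**Theorem 5.3.** *For $2\le M\le N$ and every $B\ge1$, the optimal AllReduce runtime, with or without multicast, is*
$$\bigl(1\pm O(N^{-1/2})\bigr)\max(B+M+N,\ 2B).$$

*Proof.* Combine Lemmas 5.1 and 5.2 with $s=\max(B',L')+cg$. With free pauses, the runtime is at most

$$\max(B',L)+B'+O(g)=\max(B+L,\,2B)+O(B/g+g).$$

Lemma 3.1 gives the upper bound. Lemma 3.2 gives the lower bound. ∎

### 5.4 Discussion

The improvement requires overlap. Every root has a PE at distance at least $L/2$. Hence, a complete Reduce followed by a Broadcast takes at least $2B+L$ cycles, however the two are implemented.

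At $B=L$, that is $3L$, while the optimum has leading term $2L$. On a square grid, the best prediction of [1] at this point is $5B+2L=7L$. It can therefore be improved by an asymptotic factor of exactly $7/2$ in our model.

## 6 Related Work

### 6.1 Collectives on the WSE

The closest work is that of Luczynski et al. [1]. We take the hardware description from them, and our combination of short chains with a sparse long-distance pipeline extends their **Two-Phase** pattern. A recent conjugate gradient solver on a wafer also uses a two-level AllReduce [12]. Colagrande et al. [11] add reduction hardware to an on-chip network. Our pauses approximate this capability with ordinary routers.

### 6.2 Pipelined and Hybrid Algorithms

Barnett et al. [4] develop **hybrid algorithms** for global sums on wormhole-routed meshes. The outline of Section 5, a local reduce-scatter followed by a global exchange and a local allgather, comes from that line of work. Spreading a leader's duties over a group of PEs appears in the **fractional trees** of Sanders and Sibeyn [5]. Träff [6] overlaps reduction and broadcast in a model without distances. Repeating a stream so that receivers can join at any time is the idea behind **broadcast disks** [7].

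### 6.3 Lower Bounds for AllReduce

Yang [8] characterizes the optimal bandwidth for networks whose switches may copy or merge. That work also bounds the additional cost of link delays in a fluid model, using the diameters of the packed trees. Lu et al. [9] study per-round link loads on tori whose nodes have no shared port limit. Lemmas 4.4 and 4.5 instead depend on the interaction of port limits, link limits, and travel times.

Zhou and Sun [10] allow coding across entries and leave a gap between their upper and lower bounds. Our lower bounds do not cover such coding.

## 7 Conclusion

In a cycle-level model without coding, we determined the leading term of the AllReduce runtime on every grid with at least two rows and columns. We did the same on a row for schedules of sublinear depth, with and without multicast. On a grid, the runtime is the larger of the bandwidth bound and the time to send one vector between opposite corners. On a row, the links near the center create a further bottleneck, which multicast partly relieves.

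The exact constant for deep schedules on a row with $P/2<B<3P/2$ remains open. It also remains to be measured how much of the asymptotic gain is available on current wafers.
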